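\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Ti}{T_{1:m}}
\newcommand{\T}{\overline{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\W}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ltwo}{L_{\nabla^2 f}}
\newcommand{\Lthree}{L_{\nabla^3 f}}

\begin{document}
\title{Sharp error bounds for generalized simplex Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
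The generalized simplex Hessian and its centered version estimate second derivatives from function values along two families of directions. Hare, Jarry-Bolduc and Planiden proved that they are order-1 and order-2 accurate, with constants that blow up as the radii of the families move apart. We prove smaller bounds that have no such blow-up and need no rank assumptions.

We also prove matching lower bounds. With a common second matrix of directions, the leading coefficients are best possible. In that setting the bounds are attained within a factor of $8$ in every dimension $n\ge3$, for all radii and every level of conditioning. In the four rank configurations left open by those authors, we determine exactly when their projected form of the bound holds. Finally, we show that an order-2 bound for the full Hessian requires $n^2+n+1$ sample points.
\end{abstract}

\section{Introduction}

Model-based methods in derivative-free optimization (DFO) replace the derivatives of an objective function by estimates computed from function values \cite{AH,CSV}. Their analysis rests on error bounds for these estimates. The constants in the bounds matter, because they dictate the sampling radius and carry the dimension into complexity results. For gradients, the standard estimate is the simplex gradient, whose error is controlled for general finite sets of directions \cite{HJ,Regis}. Sharp bounds for the underlying linear interpolation are studied in \cite{CWY}.

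Simplex Hessians were first defined through quadratic interpolation \cite{CSV,CV}. Hare, Jarry-Bolduc and Planiden \cite{HJP}, building on their preprint \cite{HJP0}, replaced interpolation by two matrix formulas, the \emph{generalized simplex Hessian} (GSH) and the \emph{generalized centered simplex Hessian} (GCSH). Both use a matrix $S$ of $m$ directions and further matrices $T_1,\dots,T_m$. For a matrix $A$ with $m$ columns, let $\Delta_A$ be the largest column norm and let $\kappa_A=\sqrt m\,\Delta_A\|A^\dagger\|$. When the $T_i$ are equal, the main theorems of \cite{HJP} bound the errors of the GSH and the GCSH by
\begin{equation}\label{eq:old}
4\Ltwo\,\kappa_S\kappa_T\frac{\Delta_u}{\Delta_l}\Delta_u
\qquad\text{and}\qquad
2\Lthree\,\kappa_S\kappa_T\frac{\Delta_u}{\Delta_l}\Delta_u^2 .
\end{equation}
Here $\Delta_u$ and $\Delta_l$ are the largest and smallest of the radii, and $\Ltwo,\Lthree$ are Lipschitz constants. For unequal $T_i$, the bounds carry an extra factor $\sqrt m\,\Delta_u/\Delta_l$ and cover twelve of sixteen rank configurations. The other four are posed as an open problem.

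Later work has applied these formulas to selected entries of the Hessian and to higher derivatives \cite{JP}. Chen, Hare and Roberts \cite{CHR} obtain directional error bounds on structured sample sets. They also bound the norm of the GSH, as opposed to its error, without a ratio of radii \cite[Theorem 24]{CHR}. Their proof writes the mixed difference as an integral, a classical step that we also use. Doikov and Grapiglia \cite[Lemma 3.3]{DG} state the bound $\frac23 n\Ltwo h$ for coordinate differences with step $h$. Simplex Hessians built from gradient evaluations are treated in \cite[Section 5.2.6]{BCS}. We know of no earlier lower bounds on the error of the GSH or the GCSH.

In this work, we replace \eqref{eq:old} by
\begin{gather*}
\Ltwo\left[\kappa_S\kappa_T\Big(\frac{\Delta_l}{2}-\frac{\Delta_l^2}{6\Delta_u}\Big)+\frac{\kappa_S\Delta_S+\kappa_T\Delta_T}{2}\right]
\quad\text{for the GSH,}\\
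\Lthree\left[\kappa_S\kappa_T\frac{\Delta_S\Delta_T}{4}+\frac{\kappa_S\Delta_S^2+\kappa_T\Delta_T^2}{6}\right]
\quad\text{for the GCSH.}
\end{gather*}
The product $\kappa_S\kappa_T$, which is at least $n$ for invertible matrices, now comes with a factor of the \emph{smaller} radius. For example, with $S=h\Id_n$ and $T_i=hn^{-1/2}\Id_n$, our results lower the bound for the GSH from $4n^{3/2}\Ltwo h$ to $\sqrt n\,\Ltwo h$. For unequal $T_i$, we remove both the ratio of radii and the extra factor $\sqrt m$, in all sixteen configurations.

These bounds are essentially final among bounds expressed in the same quantities. Neither coefficient of $\kappa_S\kappa_T$ can be decreased, and each expression is attained within a factor of $8$ for all values of the parameters when $n\ge3$. Moreover, for $n\ge12$, \emph{every} pair of well-conditioned invertible matrices has worst-case GSH error of order $\Ltwo(\sqrt n\,\Delta_u+n\Delta_l)$.

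Section \ref{sec:prelim} fixes notation and recalls the bounds of \cite{HJP}. Section \ref{sec:proj} characterizes when the projection used there leaves the GSH unchanged, which is the issue in the four open configurations. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:min} finds the smallest number of sample points for the GCSH, another question raised in \cite{HJP}. Section \ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

Vectors carry the Euclidean norm. Matrices and multilinear forms carry the induced norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $A^\dagger$ for the Moore--Penrose pseudoinverse, $e^i$ for the coordinate vectors, $\one$ for the vector of ones and $B(x,r)$ for an open ball. By a theorem of Banach \cite{Banach}, a symmetric multilinear form $M$ on $\R^n$ satisfies
\begin{equation}\label{eq:banach}
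\|M\|=\max_{\|y\|=1}|M[y,\dots,y]|.
\end{equation}
In particular, a homogeneous polynomial $p$ of degree $d$ has $\|\nabla^dp\|=d!\max_{\|y\|=1}|p(y)|$.

Throughout, $x^0$ is the point of interest, and
\[
S=\begin{bmatrix}s^1&\cdots&s^m\end{bmatrix}\in\R^{n\times m},\qquad
T_i=\begin{bmatrix}t_i^1&\cdots&t_i^{k_i}\end{bmatrix}\in\R^{n\times k_i}\quad(i=1,\dots,m)
\]
are nonzero matrices. We put $\Ti=(T_1,\dots,T_m)$ and let $P_i=T_iT_i^\dagger$ be the orthogonal projector onto the range of $T_i$. If the $T_i$ are equal, their common value is $\T=[t^1\ \cdots\ t^k]$. In all proofs we translate so that $x^0=\zero$.

\begin{df}[GSH, GCSH and projection \cite{HJP}]
Let $d_i\in\R^{k_i}$ have entries
\[
(d_i)_j=f(x^0+s^i+t_i^j)-f(x^0+s^i)-f(x^0+t_i^j)+f(x^0),
\]
and let $\delta_s^2\in\R^{m\times n}$ have rows $d_i^\top T_i^\dagger$. The GSH and the GCSH are
\begin{align*}
\nabla_s^2f(x^0;S,\Ti)&=(S^\top)^\dagger\delta_s^2,\\
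\nabla_c^2f(x^0;S,\Ti)&=\tfrac12\left(\nabla_s^2f(x^0;S,\Ti)+\nabla_s^2f(x^0;-S,-\Ti)\right).
\end{align*}
The projection of $M\in\R^{n\times n}$ is $\Proj M=\sum_{i=1}^m(S^\top)^\dagger e^i(e^i)^\top S^\top MP_i$.
\end{df}

If $S$ and all $T_i$ have full row rank, then $\Proj M=M$. With $H=\nabla^2f(x^0)$, the errors to be estimated are
\[
E_2(f)=\nabla_s^2f(x^0;S,\Ti)-\Proj H,\qquad
E_3(f)=\nabla_c^2f(x^0;S,\Ti)-\Proj H .
\]
The subscript $q\in\{2,3\}$ records which derivative $\nabla^qf$ will be assumed Lipschitz.

\begin{df}[Geometry constants]
For a nonzero matrix $A=[a^1\ \cdots\ a^m]$ and $p\in\{1,2,3\}$, let
\[
\Delta_A=\max_i\|a^i\|,\quad \widehat A=\frac{A}{\Delta_A},\quad
\kappa_A=\sqrt m\,\|\widehat A^\dagger\|,\quad
\omega_p(A)=\max_{\|u\|=1}\sum_{i=1}^m|(A^\dagger u)_i|\,\|a^i\|^p .
\]
We write $\Delta_T$, $\kappa_T$ and $\omega_p(T)$ for the maxima of these quantities over $A=T_1,\dots,T_m$. The largest and smallest of $\Delta_S,\Delta_{T_1},\dots,\Delta_{T_m}$ are $\Delta_u$ and $\Delta_l$.
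\end{df}

The $\omega_p$ are weighted analogues of the Lebesgue constants of interpolation. From $\|\widehat A\|\le\sqrt m$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:omega}
\kappa_A\ge1,\qquad \omega_p(A)\le\kappa_A\Delta_A^{p-1}.
\end{equation}

For comparison, we recall the known bounds.

\begin{prop}[{\cite[Theorems 4.2 and 4.3]{HJP}}]\label{prop:old}
Let $k=\max_ik_i$ and $K=\sqrt{mk}\,\|\widehat S^\dagger\|\max_i\|\widehat T_i^\dagger\|$. For $f$ of class $\mathcal C^3$, respectively $\mathcal C^4$, on a sufficiently large ball about $x^0$,
\[
\|E_2(f)\|\le4\Gamma K\Ltwo\Delta_u,\qquad \|E_3(f)\|\le2\Gamma K\Lthree\Delta_u^2
\]
in each of the following situations:
\begin{enumerate}[(i)]
\item $S$ has full column rank or all $T_i$ have full row rank, and $\Gamma=\sqrt m\,(\Delta_u/\Delta_l)^2$;
\item the $T_i$ are equal, and $\Gamma=\Delta_u/\Delta_l$.
\end{enumerate}
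In both situations, $E_2(f)=\Proj\nabla_s^2f-\Proj H$ and $E_3(f)=\Proj\nabla_c^2f-\Proj H$.
\end{prop}

We call the last two expressions the \emph{projected errors}. The four open configurations are those in which $S$ lacks full column rank and some $T_i$ lacks full row rank.

Our upper and lower bounds start from the same formula. Define
\[
R_f(s,t)=f(x^0+s+t)-f(x^0+s)-f(x^0+t)+f(x^0)-s^\top Ht,
\]
and let $f_e(x^0+z)=\frac12(f(x^0+z)+f(x^0-z))$ be the even part of $f$.

\begin{lem}\label{lem:rep}
Let $u,v\in\R^n$, $a_i=(S^\dagger u)_i$ and $b_{ij}=(T_i^\dagger v)_j$. Then
\begin{equation}\label{eq:rep}
u^\top E_2(f)\,v=\sum_{i=1}^m\sum_{j=1}^{k_i}a_ib_{ij}R_f(s^i,t_i^j).
\end{equation}
Moreover, $\nabla_c^2f=\nabla_s^2f_e$ and $E_3(f)=E_2(f_e)$. Both errors vanish when $f$ is quadratic.
\end{lem}

\begin{proof}
The matrix $E_2(f)$ is $(S^\top)^\dagger$ times the matrix with rows $(d_i^\top-(s^i)^\top HT_i)T_i^\dagger$, which gives \eqref{eq:rep}. In $\nabla_s^2f(\zero;-S,-\Ti)$, the signs coming from the two pseudoinverses cancel. This matrix is therefore the GSH of $z\mapsto f(-z)$ over $S$ and $\Ti$. The second claim follows by linearity, since $\nabla^2f_e(\zero)=H$. Finally, $R_f=R_{f_e}=0$ for quadratic $f$.
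\end{proof}

\section{The relation between the GSH and the projection}\label{sec:proj}

The rank assumptions enter the proof of Proposition \ref{prop:old} only through the identity $\Proj\nabla_s^2f=\nabla_s^2f$ and its centered version. We now find the exact condition for this identity. A \emph{circuit} of $S$ is a minimal set $C$ of indices for which the columns $s^i$, $i\in C$, are linearly dependent. The vectors of $\ker S$ supported in a circuit $C$ are the multiples of one vector with support exactly $C$. As $C$ varies, these vectors span $\ker S$.

\begin{thm}\label{thm:proj}
The following are equivalent.
\begin{enumerate}[(i)]
\item $T_i$ and $T_j$ have the same range whenever $i$ and $j$ lie in a common circuit of $S$.
\item $\Proj\nabla_s^2f=\nabla_s^2f$ and $\Proj\nabla_c^2f=\nabla_c^2f$ for every $f$.
\item $\Proj\Proj H=\Proj H$ for every symmetric matrix $H$.
\end{enumerate}
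If these conditions fail, there is a quadratic function whose projected errors are nonzero and do not change when $S$ and the $T_i$ are multiplied by positive scalars.
\end{thm}

\begin{proof}
Let $\D:\R^{m\times n}\to\R^{m\times n}$ multiply the $i$th row of a matrix on the right by $P_i$. Let $\Pi=S^\top(S^\top)^\dagger$, the orthogonal projector onto $(\ker S)^\perp$. Both $\D$ and left multiplication by $\Pi$ are orthogonal projectors for the Frobenius inner product, and $\Proj M=(S^\top)^\dagger\D(S^\top M)$.

(i)$\Rightarrow$(ii). Group the indices according to the value of $P_i$. Every circuit lies in one group, so $\ker S$ is a direct sum of subspaces supported in single groups. Hence $\Pi_{i,j}=0$ unless $P_i=P_j$, and $\Pi$ commutes with $\D$. Also $\D\delta_s^2=\delta_s^2$, because $T_i^\dagger P_i=T_i^\dagger$. Thus
\[
\Proj\nabla_s^2f=(S^\top)^\dagger\D\Pi\delta_s^2=(S^\top)^\dagger\Pi\delta_s^2=\nabla_s^2f .
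\]
Applying this to $f_e$ gives the identity for the GCSH.

(ii)$\Rightarrow$(iii). By Lemma \ref{lem:rep}, the GSH of $\frac12x^\top Hx$ is $\Proj H$.

(iii)$\Rightarrow$(i). Let $H$ be symmetric and $X=S^\top H$, so that $\Pi X=X$. Multiplying (iii) by $S^\top$ gives $\Pi\D\Pi\D X=\Pi\D X$. Taking the inner product with $X$ gives $\|\Pi\D X\|_F^2=\|\D X\|_F^2$, so $\Pi\D X=\D X$.

Let $C$ be a circuit and let $c\in\ker S$ have support $C$. Then $0=c^\top\D X=\sum_ic_i(s^i)^\top HP_i$. Taking $H=ww^\top$, we see that the trilinear form
\[
\phi(x,y,z)=\sum_{i\in C}c_i\,(x^\top s^i)\,(y^\top P_iz)
\]
satisfies $\phi(w,w,z)=0$ for all $w,z$. So $\phi$ is antisymmetric in its first two arguments. It is symmetric in its last two, and hence $\phi(x,y,z)=-\phi(y,z,x)$. Three applications of this identity give $\phi=-\phi$, so $\phi=0$. For all $y,z$, the vector $(c_i\,y^\top P_iz)_i$ therefore belongs to $\ker S$. It is supported in $C$, so it is a multiple of $c$. Thus $P_i$ is the same for all $i\in C$.

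If (iii) fails for $H$, both projected errors of $\frac12x^\top Hx$ equal $\Proj\Proj H-\Proj H\ne0$. Scaling $S$ or the $T_i$ does not change $\Proj$.
\end{proof}

For example, condition (i) fails for $S=[e^1\ e^2\ e^1+e^2]$ and $T_i=[s^i]$. When it fails, the projected errors need not even tend to zero with the radii. When it holds, they equal $E_2(f)$ and $E_3(f)$. We next bound the latter in all configurations.

\section{Error bounds}\label{sec:upper}

In this section, $\Omega$ is an open convex set containing the sample points of the formula under consideration, and Lipschitz constants are taken on $\Omega$. The gain over Proposition \ref{prop:old} comes from summing part of \eqref{eq:rep} exactly before taking absolute values.

\begin{thm}[Error bounds for the GSH]\label{thm:gsh}
Let $f\in\mathcal C^2(\Omega)$ and let $\nabla^2f$ be Lipschitz with constant $\Ltwo$.
\begin{enumerate}[(i)]
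\item For all $S$ and $\Ti$,
\[
\|E_2(f)\|\le\frac{\Ltwo}{2}\big(\omega_2(S)+\omega_1(S)\omega_2(T)\big).
\]
\item If the $T_i$ are equal, then $\|E_2(f)\|$ is at most
\[
\Ltwo\int_0^1\!\!\int_0^1\min\big\{\alpha\omega_2(S)+\beta\omega_1(S)\omega_2(T),\
\beta\omega_2(T)+\alpha\omega_1(T)\omega_2(S)\big\}\,d\alpha\,d\beta .
\]
\item If the $T_i$ are equal and $f$ also has a Lipschitz third derivative, then
\[
\|E_2(f)\|\le\frac{\Ltwo}{2}\big(\omega_2(S)+\omega_2(T)\big)+\frac{\Lthree}{4}\,\omega_2(S)\omega_2(T).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Put $G(z)=\nabla^2f(z)-H$. By the fundamental theorem of calculus,
\begin{equation}\label{eq:int}
R_f(s,t)=\int_0^1\!\!\int_0^1s^\top G(\alpha s+\beta t)\,t\,d\alpha\,d\beta .
\end{equation}
Fix unit vectors $u,v$. Lemma \ref{lem:rep} gives $u^\top E_2(f)v=\int_0^1\!\int_0^1I(\alpha,\beta)\,d\alpha\,d\beta$, where
\[
I(\alpha,\beta)=\sum_{i,j}a_ib_{ij}\,(s^i)^\top G(\alpha s^i+\beta t_i^j)\,t_i^j .
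\]
Since $\sum_jb_{ij}t_i^j=P_iv$, the inner sum can be evaluated when $\beta=0$:
\begin{equation}\label{eq:edge1}
I(\alpha,0)=\sum_ia_i\,(s^i)^\top G(\alpha s^i)P_iv,\qquad \|P_iv\|\le1 .
\end{equation}
If the $T_i$ are equal, then $b_{ij}=b_j$ does not depend on $i$, and likewise
\begin{equation}\label{eq:edge2}
I(0,\beta)=\sum_jb_j\,(SS^\dagger u)^\top G(\beta t^j)\,t^j,\qquad\|SS^\dagger u\|\le1 .
\end{equation}

Using $\|G(z)\|\le\Ltwo\|z\|$ in \eqref{eq:edge1}, and the Lipschitz property term by term, we obtain
\[
|I(\alpha,0)|\le\Ltwo\,\alpha\,\omega_2(S),\qquad
|I(\alpha,\beta)-I(\alpha,0)|\le\Ltwo\,\beta\,\omega_1(S)\omega_2(T).
\]
Adding and integrating proves (i). If the $T_i$ are equal, \eqref{eq:edge2} gives in the same way
\[
|I(0,\beta)|\le\Ltwo\,\beta\,\omega_2(T),\qquad
|I(\alpha,\beta)-I(0,\beta)|\le\Ltwo\,\alpha\,\omega_1(T)\omega_2(S).
\]
Taking the better of the two estimates at each $(\alpha,\beta)$ proves (ii).

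For (iii), let $z=\alpha s^i$ and $z'=\beta t_i^j$. Since $G(\zero)=0$,
\[
G(z+z')-G(z)-G(z')=\int_0^1\big(\nabla^3f(z+\gamma z')-\nabla^3f(\gamma z')\big)[z']\,d\gamma,
\]
and this matrix has norm at most $\Lthree\|z\|\|z'\|$. Whether or not the $T_i$ are equal, it follows that
\begin{equation}\label{eq:mixed}
|I(\alpha,\beta)-I(\alpha,0)-I(0,\beta)|\le\Lthree\,\alpha\beta\,\omega_2(S)\omega_2(T).
\end{equation}
Add the bounds on $|I(\alpha,0)|$ and $|I(0,\beta)|$ and integrate.
\end{proof}

\begin{thm}[Error bounds for the GCSH]\label{thm:gcsh}
Let $f\in\mathcal C^3(\Omega)$ and let $\nabla^3f$ be Lipschitz with constant $\Lthree$. For all $S$ and $\Ti$,
\[
\|E_3(f)\|\le\Lthree\left(\frac{\omega_3(S)}6+\frac{\omega_2(S)\omega_2(T)}4+\frac{\omega_1(S)\omega_3(T)}6\right).
\]
If the $T_i$ are equal, the factor $\omega_1(S)$ may be replaced by $1$.
\end{thm}

\begin{proof}
On $\Omega\cap(-\Omega)$, the third derivative of $f_e$ is Lipschitz with constant $\Lthree$. By Lemma \ref{lem:rep}, we may therefore assume that $f$ is even. Then $\nabla^3f(\zero)=0$, so in the notation of the previous proof $\|G(z)\|\le\frac12\Lthree\|z\|^2$. From \eqref{eq:edge1} and from a termwise estimate, respectively,
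\[
|I(\alpha,0)|\le\tfrac12\Lthree\,\alpha^2\omega_3(S),\qquad
|I(0,\beta)|\le\tfrac12\Lthree\,\beta^2\omega_1(S)\omega_3(T).
\]
If the $T_i$ are equal, \eqref{eq:edge2} gives the second estimate without $\omega_1(S)$. Add \eqref{eq:mixed} and integrate.
\end{proof}

We now express the bounds through radii and norms of pseudoinverses.

\begin{cor}\label{cor:main}
Assume the hypothesis of Theorem \ref{thm:gsh} for $E_2$, and that of Theorem \ref{thm:gcsh} for $E_3$.
\begin{enumerate}[(i)]
\item For all $S$ and $\Ti$,
\begin{align*}
\|E_2(f)\|&\le\Ltwo\left(\kappa_S\kappa_T\frac{\Delta_T}2+\frac{\kappa_S\Delta_S}2\right),\\
\|E_3(f)\|&\le\Lthree\left(\kappa_S\kappa_T\Big(\frac{\Delta_S\Delta_T}4+\frac{\Delta_T^2}6\Big)+\frac{\kappa_S\Delta_S^2}6\right).
\end{align*}
\item If the $T_i$ are equal, then $\|E_q(f)\|\le L_{\nabla^qf}\,B_q$ for $q=2,3$, where
\[
B_q=\mu_q\kappa_S\kappa_T+\frac{\kappa_S\Delta_S^{q-1}+\kappa_T\Delta_T^{q-1}}{q!},\qquad
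\mu_2=\frac{\Delta_l}2-\frac{\Delta_l^2}{6\Delta_u},\qquad\mu_3=\frac{\Delta_S\Delta_T}4 .
\]
If also $\Delta_S=\Delta_T=\Delta$, then $\|E_2(f)\|\le\frac13\Ltwo(\kappa_S\kappa_T+\kappa_S+\kappa_T)\Delta$.
\end{enumerate}
\end{cor}

\begin{proof}
Item (i) and the case $q=3$ of item (ii) follow from \eqref{eq:omega}. In Theorem \ref{thm:gsh}(ii), use the first expression where $\beta\Delta_T\le\alpha\Delta_S$ and the second elsewhere. The integrand is then at most $\kappa_S\kappa_T\min\{\alpha\Delta_S,\beta\Delta_T\}$, plus $\alpha\kappa_S\Delta_S$ on the first region and $\beta\kappa_T\Delta_T$ on the second. We have
\begin{equation}\label{eq:mu}
\int_0^1\!\!\int_0^1\min\{\alpha\Delta_S,\beta\Delta_T\}\,d\alpha\,d\beta
=\int_0^{\Delta_l}\Big(1-\frac z{\Delta_S}\Big)\Big(1-\frac z{\Delta_T}\Big)dz=\mu_2 .
\end{equation}
The integrals of $\alpha$ and $\beta$ over their regions are at most $\frac12$. They equal $\frac13$ when the radii agree.
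\end{proof}

Since $\kappa_S\kappa_T\le K$, item (i) alone gives
\[
\|E_2(f)\|\le K\Ltwo\Delta_u,\qquad\|E_3(f)\|\le\tfrac7{12}K\Lthree\Delta_u^2 .
\]
These improve Proposition \ref{prop:old} by the factors $4\Gamma$ and $\frac{24}7\Gamma$ for every choice of directions to which it applies.

The theorems can be much stronger than the corollary. For $S=\Diag(h_1,\dots,h_n)$ with $h_i>0$, we have $\omega_p(S)\le\sqrt n\,\Delta_S^{p-1}$, while $\kappa_S=\sqrt n\max_ih_i/\min_ih_i$. So unequal coordinate steps carry no penalty. Also, Theorem \ref{thm:gsh}(iii) shows that for smoother $f$, the part of the bound that is linear in the radii involves $\kappa_S+\kappa_T$ in place of $\kappa_S\kappa_T$.

\section{Sharpness of the error bounds}\label{sec:lower}

\begin{df}[Worst-case error]
For given $S$, $\Ti$ and $q\in\{2,3\}$, let $\W_q$ be the supremum of $\|E_q(f)\|$ over all $f\in\mathcal C^q(\R^n)$ such that $\nabla^qf$ is Lipschitz with constant $1$. Such $f$ are called admissible.
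\end{df}

Mollification preserves admissibility and converges locally in $\mathcal C^2$. Hence $\W_q$ is unchanged if only $\mathcal C^\infty$ functions are allowed, and the lower bounds below also apply under the hypotheses of \cite{HJP}. In this section we abbreviate $h=\Delta_S$ and $\tau=\Delta_T$.

The first two results use a special case of Lemma \ref{lem:rep}. Suppose that each $T_i$ has $k$ columns, and that there are unit vectors $u,v$ with
\begin{equation}\label{eq:balanced}
S^\dagger u=\frac{\kappa_S}{mh}\one,\qquad T_i^\dagger v=\frac{\kappa_T}{k\tau}\one\quad\text{for all }i.
\end{equation}
Let $f$ be admissible, and even if $q=3$. Writing $\avg$ for the mean over all pairs $(i,j)$, we have
\begin{equation}\label{eq:avg}
\W_q\ge\frac{\kappa_S\kappa_T}{h\tau}\avg R_f(s^i,t_i^j).
\end{equation}

\begin{thm}[Sharpness for all parameter values]\label{thm:eight}
Let $n\ge3$, $h,\tau>0$ and $\sigma,\rho\ge1$. There are invertible $S,\T\in\R^{n\times n}$ with radii $h,\tau$ and with $\kappa_S=\sqrt n\,\sigma$, $\kappa_T=\sqrt n\,\rho$, such that
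\[
\tfrac18B_q\le\W_q\le B_q,\qquad q=2,3 .
\]
For $\sigma=\rho=1$, one may take $S=h\Id_n$ and $\T=\tau\Id_n$.
\end{thm}

\begin{proof}
Let $u=\one/\sqrt n$ and $w^i=\sqrt{n/(n-1)}\,(e^i-u/\sqrt n)$. The $w^i$ are unit vectors orthogonal to $u$, and
\[
\sum_iw^i=\zero,\qquad (w^i)^\top w^j=-\frac1{n-1}\ \ (i\ne j),\qquad
\sum_iw^i(w^i)^\top=\frac n{n-1}(\Id_n-uu^\top).
\]
Put $\varepsilon=1/(\sqrt n\,\sigma)$ and $\eta=1/(\sqrt n\,\rho)$, and define
\[
s^i=h\big(\sqrt{1-\varepsilon^2}\,w^i+\varepsilon u\big),\qquad
t^j=\tau\big(\sqrt{1-\eta^2}\,w^j+\eta u\big).
\]
The matrix $\widehat S$ is symmetric. It has eigenvalue $1/\sigma$ on $u$ and eigenvalue $\sqrt{(1-\varepsilon^2)n/(n-1)}\ge1$ on $u^\perp$. The same holds for $\T/\tau$ with $\rho$ and $\eta$. Hence $\kappa_S=1/\varepsilon$, $\kappa_T=1/\eta$, and \eqref{eq:balanced} holds with $v=u$. By symmetry, assume $\tau\le h$. Note that
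\begin{equation}\label{eq:second}
\avg\|s^i+t^j\|^2=h^2+\tau^2+2h\tau\varepsilon\eta\ge h^2+\tau^2 .
\end{equation}
We apply \eqref{eq:avg} to four functions. Each satisfies $R_f(s,t)=f(s+t)-f(s)-f(t)$.

\smallskip\noindent\textbf{The GSH.}
First let $f(x)=\|x\|^3/6$. For $x\ne\zero$ and a unit vector $y$, we have $\nabla^3f(x)[y,y,y]=(3c-c^3)/2\in[-1,1]$, where $c=x^\top y/\|x\|$. The Hessian is continuous at $\zero$, so $f$ is admissible by \eqref{eq:banach}. Put $\lambda=\tau/h\le1$. By Jensen's inequality, \eqref{eq:second} and the inequality $(1+z)^{3/2}\ge1+\frac32z+\frac14z^2$ on $[0,1]$,
\[
6\avg R_f\ge h^3\big((1+\lambda^2)^{3/2}-1-\lambda^3\big)
\ge h\tau^2\Big(\frac32-\lambda+\frac{\lambda^2}4\Big)\ge\frac34h\tau^2 .
\]
Thus $\W_2\ge\kappa_S\kappa_T\tau/8\ge\mu_2\kappa_S\kappa_T/4$.

Next let $f(x)=(u^\top x)\|x\|^2/6$, which is admissible by \eqref{eq:banach}. Since $u^\top s^i=h\varepsilon$ and $u^\top t^j=\tau\eta$,
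\[
6\avg R_f\ge(h\varepsilon+\tau\eta)(h^2+\tau^2)-h^3\varepsilon-\tau^3\eta=h\tau(h\eta+\tau\varepsilon).
\]
Therefore
\begin{equation}\label{eq:low2}
\W_2\ge(\kappa_Sh+\kappa_T\tau)/6 ,
\end{equation}
and $B_2\le4\W_2+3\W_2$.

\smallskip\noindent\textbf{The GCSH.}
The function $f(x)=\|x\|^4/24$ is even and admissible. Jensen's inequality gives $24\avg R_f\ge2h^2\tau^2$, so $\W_3\ge\mu_3\kappa_S\kappa_T/3$.

Finally let $g(x)=\sum_l((w^l)^\top x)^3$ and $f(x)=(u^\top x)g(x)/12$, which is even. If $x$ is a unit vector whose component in $u^\perp$ has norm $r$, then
\[
|g(x)|\le r\sum_l((w^l)^\top x)^2\le\tfrac32r^3 .
\]
Since $r^3\sqrt{1-r^2}\le3\sqrt3/16<\frac13$, we get $|f(x)|\le\frac1{24}$, and $f$ is admissible. Moreover,
\[
g(s^i)=h^3(1-\varepsilon^2)^{3/2}\big(1-(n-1)^{-2}\big)\ge\big(\tfrac23\big)^{3/2}\tfrac34h^3\ge\tfrac25h^3,
\]
and likewise $g(t^j)\ge\frac25\tau^3$. The numbers $(w^l)^\top s^i$ have mean zero over $i$, and the numbers $(w^l)^\top t^j$ have mean zero over $j$. Hence $\avg g(s^i+t^j)=\avg g(s^i)+\avg g(t^j)$, and
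\[
12\avg R_f=\tau\eta\avg g(s^i)+h\varepsilon\avg g(t^j).
\]
Therefore
\begin{equation}\label{eq:low3}
\W_3\ge(\kappa_Sh^2+\kappa_T\tau^2)/30 ,
\end{equation}
and $B_3\le3\W_3+5\W_3$. The upper bounds are Corollary \ref{cor:main}(ii).
\end{proof}

In particular, forward differences with step $h$ satisfy $nh/8\le\W_2\le(n+2\sqrt n)h/3$. So the order $n$ in \cite[Lemma 3.3]{DG} cannot be reduced.

The next theorem identifies the exact leading coefficients. It also shows that unequal $T_i$ can be less accurate than a common $\T$.

\begin{thm}[Leading coefficients]\label{thm:lead}
Let $m$ and $k$ be multiples of $6$, let $n\ge\max\{m,k\}+2$, and let $h,\tau>0$ and $\sigma,\rho\ge1$. Put $\vartheta=(1-\min\{\sigma,\rho\}^{-2})^2$ and fix $q\in\{2,3\}$. Each of the following holds for some $S\in\R^{n\times m}$ and $T_i\in\R^{n\times k}$ of full column rank with $\Delta_S=h$, $\Delta_{T_i}=\tau$, $\|\widehat S^\dagger\|=\sigma$ and $\|\widehat T_i^\dagger\|=\rho$:
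\begin{enumerate}[(i)]
\item the $T_i$ are equal and $\W_q\ge\vartheta\,\mu_q\kappa_S\kappa_T$;
\item $\W_q\ge\vartheta\,\kappa_S\kappa_T\,\tau^{q-1}/q!$.
\end{enumerate}
\end{thm}

\begin{proof}
Identify $\R^n$ with $\mathbb C\times\R^{n-2}$, and write $z$ for the complex coordinate. Let $\theta=\sqrt{1-\sigma^{-2}}$, $\theta'=\sqrt{1-\rho^{-2}}$ and $\xi_i=(-1)^i$. Given complex numbers $\zeta_{ij}$ of modulus one with $\sum_j\zeta_{ij}=0$, put
\[
s^i=h\,(\theta\xi_i,\ \sigma^{-1}e^i),\qquad t_i^j=\tau\,(\theta'\zeta_{ij},\ \rho^{-1}e^j).
\]
These vectors have norms $h$ and $\tau$. We have $\|\widehat Sc\|\ge\|c\|/\sigma$ for all $c$, with equality for $c=\one$. So $S$ has full column rank and $\|\widehat S^\dagger\|=\sigma$, and similarly for each $T_i$. Condition \eqref{eq:balanced} holds with $u=(0,m^{-1/2}\sum_{i\le m}e^i)$ and $v=(0,k^{-1/2}\sum_{j\le k}e^j)$.

(i) Take $\zeta_{ij}=(-1)^j$. For $q=2$, let $f=|\operatorname{Re}z|^3/6$. Average \eqref{eq:int} over the four sign patterns, and use $\frac12(a+b-|a-b|)=\min\{a,b\}$. With \eqref{eq:mu}, this gives
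\[
\avg R_f=\theta\theta'h\tau\int_0^1\!\!\int_0^1\min\{\alpha\theta h,\beta\theta'\tau\}\,d\alpha\,d\beta\ge\vartheta h\tau\mu_2 .
\]
For $q=3$, let $f=(\operatorname{Re}z)^4/24$. Then $\avg R_f=(\theta h)^2(\theta'\tau)^2/4\ge\vartheta h\tau\mu_3$. Both functions are admissible and even, so \eqref{eq:avg} applies.

(ii) Let $\zeta_{i1},\dots,\zeta_{ik}$ run equally often through the $q$th roots of $\xi_i$. The function $f=\operatorname{Re}(z^{q+1})/(q+1)!$ is admissible, and it is even when $q=3$. Expand $R_f$ by the binomial theorem. The powers $\zeta_{ij}^{\,l}$ with $1\le l<q$ have mean zero over $j$, and $\xi_i\zeta_{ij}^{\,q}=1$. Hence $\avg R_f=\theta h(\theta'\tau)^q/q!\ge\vartheta h\tau^q/q!$, and \eqref{eq:avg} completes the proof.
\end{proof}

For fixed radii, the matrices in item (i) satisfy $\W_q/B_q\to1$ as $\sigma,\rho\to\infty$. Thus $\mu_2$ and $\mu_3$ are optimal for every ratio of the radii. In the same way, item (ii) shows that the coefficient $\Delta_T/2$ in Corollary \ref{cor:main}(i) is optimal.

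Both bounds in Corollary \ref{cor:main}(i) are also attained within a factor of $9$ when $m=k$ and $\sigma,\rho\ge2$ in Theorem \ref{thm:lead}. To see this, pad the $m\times m$ matrices of Theorem \ref{thm:eight} with zero rows, and take the worst of the three constructions. As $\vartheta\ge\frac9{16}$, estimates \eqref{eq:low2} and \eqref{eq:low3} give the factors $3+\frac{16}9$ for the GSH and $5+\frac{32}9$ for the GCSH.

So far we have chosen the directions ourselves. We now show that no well-conditioned choice of independent directions has an error of smaller order. By \eqref{eq:rep}, exchanging $S$ and $\T$ transposes the error, so it suffices to treat $\tau\le h$.

\begin{thm}[Lower bound for every pair of matrices]\label{thm:every}
There is an absolute constant $c>0$ with the following property. Let $S\in\R^{n\times m}$ and $\T\in\R^{n\times k}$ have full column rank, with $\tau\le h$ and $\max\{m,k\}\ge12$. Let $\sigma=\max\{h\|S^\dagger\|,\tau\|\T^\dagger\|\}$. Then for $q=2,3$,
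\[
c\,\sigma^{-2q-1}M_q\le\W_q\le\sigma^2M_q,\qquad\text{where}\quad M_q=h^{q-2}\big(\sqrt m\,h+\sqrt{mk}\,\tau\big).
\]
\end{thm}

\begin{proof}
We have $\sigma\ge1$, and the upper bound follows from Corollary \ref{cor:main}(i). For nonzero integer vectors $y$ of the appropriate length,
\begin{equation}\label{eq:sep}
\|Sy\|\ge h/\sigma,\qquad\|\T y\|\ge\tau/\sigma .
\end{equation}
Let $N(f)\in\R^{m\times k}$ have entries $R_f(s^i,t^j)$ if $q=2$, and $\frac12(R_f(s^i,t^j)+R_f(-s^i,-t^j))$ if $q=3$. By Lemma \ref{lem:rep} and the rank assumption,
\[
E_q(f)=(S^\top)^\dagger N(f)\T^\dagger,\qquad N(f)=S^\top E_q(f)\T .
\]
Put $\nu=1$ if $q=2$ and $\nu=\frac12$ if $q=3$.

Fix a smooth function $\chi_0$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$, and let $\chi(x)=\chi_0(\|x\|^2)$. Let $p(x)$ be $1$, $w^\top x$ or $x^\top Qx$, with $\|w\|,\|Q\|\le1$. Differentiating along lines and using \eqref{eq:banach} gives $\|\nabla^{q+1}(\chi p)\|\le C$, for an absolute constant $C$. Suppose that $f$ is a sum of functions $\pm r^{q+1}(\chi p)((x-z)/r)$ whose centers $z$ are at least $2r$ apart. The supports are disjoint, so $f/C$ is admissible and $\|E_q(f)\|\le C\W_q$.

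\smallskip\noindent\textbf{Case I: $\tau\le h/(4\sigma)$.}
Put $r=h/(2\sigma)$, so that $\tau\le r/2$. Since $S^\dagger S=\Id_m$, each row of $S^\dagger$ has norm at least $1/h$. The mean of $\|(S^\top)^\dagger a\|^2$ over $a\in\{\pm1\}^m$ is therefore $\|S^\dagger\|_F^2\ge m/h^2$. Arguing likewise for $\T$, choose sign vectors $a,b$ with
\[
\|(S^\top)^\dagger a\|\ge\sqrt m/h,\qquad\|(\T^\top)^\dagger b\|\ge\sqrt k/\tau .
\]
For a linear or quadratic form $p$ as above, let
\[
f(x)=r^{q+1}\sum_ia_i\,(\chi p)\big((x-s^i)/r\big).
\]
By \eqref{eq:sep}, the points $\zero,\pm s^1,\dots,\pm s^m$ are at least $2r$ apart. So $f$ vanishes on $B(\zero,r)$ and on each $B(-s^i,r)$, and $N(f)=\nu r^{q+1}a\pi^\top$ with $\pi_j=p(t^j/r)$. Consequently
\[
C\W_q\ge\frac{\sqrt m\,r^{q+1}}{2h}\,\|(\T^\top)^\dagger\pi\| .
\]
For $p(x)=w^\top x$ with $w$ a unit vector in the range of $\T$, we have $(\T^\top)^\dagger\pi=w/r$. For $p(x)=x^\top Qx$ with $Q=(\tau/\sigma)^2(\T^\dagger)^\top\Diag(b)\T^\dagger$, we have $\|Q\|\le1$ and $\pi=\tau^2b/(\sigma r)^2$. These two choices give
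\[
C\W_q\ge\frac{\sqrt m\,h^{q-1}}{2(2\sigma)^q},\qquad
C\W_q\ge\frac{\sqrt{mk}\,h^{q-2}\tau}{2\sigma^2(2\sigma)^{q-1}},
\]
which prove the claim.

\smallskip\noindent\textbf{Case II: $\tau>h/(4\sigma)$.}
Put $r=\tau/(4\sigma)$ and $z_{ij}=s^i+t^j$. Both lower bounds in \eqref{eq:sep} are at least $4r$. We first select many well-separated points $z_{ij}$.

Call two distinct index pairs $(i,j)$ and $(i',j')$ a \emph{collision} if $\|z_{ij}-z_{i'j'}\|<2r$. By \eqref{eq:sep}, this forces $i\ne i'$ and $j\ne j'$. If $(i,l)$ and $(i',l')$ also collide, then
\[
\|\T(e^j-e^{j'}-e^l+e^{l'})\|<4r,
\]
so $(l,l')=(j,j')$ by \eqref{eq:sep}. Hence there are at most $\binom m2$ collisions. By symmetry there are at most $\binom k2$, and so at most $mk/2$.

Call $(i,j)$ \emph{exceptional} if one of $s^i+t^j$, $2s^i+t^j$, $s^i+2t^j$ has norm less than $2r$. By \eqref{eq:sep}, each of these three events occurs for at most one $j$ given $i$, and for at most one $i$ given $j$. So at most $3\min\{m,k\}\le mk/4$ pairs are exceptional. Delete them, together with one member of each collision. A set $Z$ of at least $mk/4$ pairs remains.

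For $(i,j)\in Z$, let $\chi_{ij}(x)=r^{q+1}\chi((x-z_{ij})/r)$. This function vanishes at $s^i$ and $t^j$ by \eqref{eq:sep}. It vanishes near $\zero$ and at $-s^i$, $-t^j$ and $-z_{ij}$, because $(i,j)$ is not exceptional. Thus $N(\chi_{ij})_{i,j}=\nu r^{q+1}$.

Let $a\in\{\pm1\}^m$ and $b\in\{\pm1\}^k$ have independent uniform entries, and put $f_{a,b}=\sum_{(i,j)\in Z}a_ib_j\chi_{ij}$. The products $a_ib_j$ are orthonormal random variables, so
\[
\mathbb E\big[a^\top N(f_{a,b})\,b\big]=\sum_{(i,j)\in Z}N(\chi_{ij})_{i,j}\ge\frac{mk}8r^{q+1}.
\]
On the other hand,
\[
a^\top N(f_{a,b})\,b=(Sa)^\top E_q(f_{a,b})\,\T b\le C\W_q\|Sa\|\|\T b\|,
\]
and $\mathbb E\big[\|Sa\|\|\T b\|\big]\le\|S\|_F\|\T\|_F\le\sqrt{mk}\,h\tau$. Therefore
\[
8C\W_q\ge\frac{\sqrt{mk}\,r^{q+1}}{h\tau}\ge\frac{\sqrt{mk}\,h^{q-1}}{(4\sigma)^{2q+1}}\ge\frac{M_q}{2(4\sigma)^{2q+1}} .\qedhere
\]
\end{proof}

\section{Minimal sample set for order-2 accuracy}\label{sec:min}

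Let $S\in\R^{n\times n}$ be invertible and $\T=-S$. The GCSH then uses the $n^2+n+1$ points
\[
x^0,\qquad x^0\pm s^i,\qquad x^0+s^i-s^j\quad(i\ne j),
\]
and Theorem \ref{thm:gcsh} bounds its distance to the full Hessian. This construction is not new. For $n=2$ it is the classical seven-point stencil, and evaluation counts for the GCSH are discussed in \cite{JP}. We show that no method using a fixed set of fewer points has such a bound.

Any error bound proportional to $\Lthree$ forces exactness on cubic polynomials. For the GSH and the GCSH, order-2 accuracy for the full Hessian under a common scaling of the matrices also forces it, because their values on a cubic are affine in the scale. It therefore suffices to prove the following. The argument is a dimension count in the spirit of lower bounds for cubature formulas \cite{Moller}.

\begin{thm}\label{thm:min}
Let $\Y\subset\R^n$ be finite. Suppose that $\nabla^2f(x^0)$ is determined by the values of $f$ on $\Y$, for polynomials $f$ of degree at most $3$. Then $|\Y|\ge n^2+n+1$.
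\end{thm}

\begin{proof}
Let $V_l\subseteq\R^{\Y}$ consist of the restrictions of homogeneous polynomials of degree $l$. Put $U=V_0+V_1+V_3$ and $d=n(n+1)/2$. A polynomial of degree at most $3$ that vanishes on $\Y$ has the same data as the zero polynomial, so its quadratic part is zero. Hence $\dim V_2=d$ and $V_2\cap U=\{0\}$. It follows that $|\Y|\ge d+\dim U$.

Choose a linear form $\ell$ with no zero on $\Y\setminus\{\zero\}$. Quadratic forms vanish at $\zero$, so multiplication by $\ell$ is injective on $V_2$. Thus $\ell V_2$ is a subspace of $U$ of dimension $d$.

Suppose that $U=\ell V_2$. Then $1=\ell g_1$ and $\ell=\ell g_2$ on $\Y$, for some $g_1,g_2\in V_2$. The first identity shows that $\ell$ has no zero on $\Y$. The second then gives $g_2=1$, contradicting $V_2\cap U=\{0\}$. So $\dim U\ge d+1$ and $|\Y|\ge2d+1$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Theorems \ref{thm:gsh} and \ref{thm:gcsh} improve the error bounds of \cite{HJP} for every choice of directions, and they hold in all sixteen rank configurations. The projected form of the bounds holds exactly under the circuit condition of Theorem \ref{thm:proj}. Section \ref{sec:lower} shows that the dependence on the radii, the number of directions and the conditioning is of the right order, with exact leading coefficients for a common matrix $\T$. By Theorem \ref{thm:min}, the GCSH with $\T=-S$ obtains its order-2 bound from the fewest possible points.

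The factor $\Delta_u/\Delta_l$ led the authors of \cite{HJP} to suggest radii of similar size. Truncation error gives no reason for this. For well-conditioned invertible matrices, dividing one of two equal radii by $\sqrt n$ lowers the worst-case error by a factor of order $\sqrt n$. Our analysis assumes exact function values, and evaluation errors will limit how small a radius can usefully be.

Two questions remain. Theorem \ref{thm:every} determines the worst-case error of a given pair of matrices only up to an absolute constant and a power of $\sigma$, and it would be useful to close this gap. That theorem also assumes full column rank, so it does not say how much can be gained from redundant directions.

\end{document}
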